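\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ds}{\,\mathrm{d}}
\newcommand{\hc}{\widehat{c}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remk}{Remark}
\newtheorem{eg}{Example}

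\title{Which Functionals of the Volatility Matrix Can Be Estimated\\ from Noisy Data, and How Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth integrated functionals $\int_0^1 g(c_t)\ds t$ of a volatility matrix can be estimated at the rate $n^{-1/4}$ from $n$ noisy prices. We determine the minimax exponent of every continuous $g$, in every dimension, when volatility is a semimartingale and leverage, jumps and noise of unknown law are allowed. Up to logarithmic factors, the rate $n^{-\beta/2}$, $0<\beta\le1/2$, is attainable if and only if some convex Lipschitz function $\Phi$ satisfies $|\delta_e^2g(x)|\le(|e|^2\,\delta_e^2\Phi(x))^\beta$ for all $x$ and $e$, where $\delta_e^2$ is the second difference with step $e$. In dimension one this is a Besov condition, and the exponent $1/4$ is reached exactly when $g$ is locally in $H^s$ for all $s<2$. The upper bound is obtained by plugging in volatility forecasts, with no bias correction, and applying a minimax theorem. The lower bound constructs $\Phi$ from the estimation problem itself.

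\medskip\noindent\textbf{Keywords:} nonlinear functionals, stochastic volatility matrix, microstructure noise, jumps, minimax rates, convex functions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Much of what a covariance matrix says about risk is read off through a nonlinear function of it: a correlation, a regression coefficient, an eigenvalue, or the value of a constrained portfolio problem. When the matrix moves in time and prices are recorded at high frequency, the corresponding object is
\begin{equation}\label{def.S}
S(g)=\int_0^1g(c_t)\ds t,
\end{equation}
where $c_t$ is the spot volatility matrix.

For smooth $g$ the problem is well understood. Without noise, the block methods of \cite{mz09,jr13} estimate $S(g)$ at the rate $n^{-1/2}$; see also \cite{llx19,ll21}, and \cite{ax19} for principal components. Under microstructure noise no rate better than $n^{-1/4}$ is possible \cite{gj01}. Chen \cite{c24} attains this rate for all $g\in\mathcal C^3$, with jumps, by combining pre-averaging \cite{j09} with a second-order bias correction.

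Many functionals of interest are not smooth. Payoffs have kinks, constraints become active, and eigenvectors rotate arbitrarily fast near a multiple eigenvalue. Rates for volatility occupation times are derived in \cite{ltt13}, and \cite{a23} treats Sobolev test functions of a directly observed process. In Gaussian white noise and sequence models, minimax theory is available for particular nonsmooth functionals such as $L_r$ norms \cite{lns99,cl11,hjm20}. None of these results says what a general $g$ must satisfy for a given rate to be attainable.

This paper gives a necessary and sufficient condition. Write $\delta_e^2f(x)=f(x+e)+f(x-e)-2f(x)$. Up to logarithmic factors, $S(g)$ can be estimated at the rate $n^{-\beta/2}$ if and only if there is a convex Lipschitz function $\Phi$ with
\begin{equation}\label{criterion}
|\delta_e^2g(x)|\le\big(|e|^2\,\delta_e^2\Phi(x)\big)^{\beta}\qquad\text{for all }x,e.
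\end{equation}
This holds for every continuous $g$, every dimension and every $\beta\in(0,1/2]$. The answer is not determined by H\"older smoothness. Lipschitz functions realize every exponent between $1/8$ and $1/6$, and some functions with unbounded second derivatives keep the exponent $1/4$.

Here is the reason for (\ref{criterion}). Noisy data carry the information of $N\asymp\sqrt n$ clean returns, so a displacement $e$ of the volatility stays invisible for a time $1/(N|e|^2)$. Each time a martingale moves from $x$ to $x\pm e$, the expectation of $\Phi$ increases by $\delta_e^2\Phi(x)/2$, and the total increase is bounded. Segments with $N|e|^2\delta_e^2\Phi(x)\gg1$ therefore cannot conceal the volatility for long. On all other segments, (\ref{criterion}) says that $g$ is affine up to $N^{-\beta}$.

Turning this into a proof raises three difficulties.
\begin{itemize}
\item \textit{Anisotropy.} Condition (\ref{criterion}) concerns segments. The uncertainty about $c_t$ fills a box whose sides have very different lengths and whose orientation changes from point to point. We pass from segments to boxes by a construction in convex geometry (Proposition \ref{prop.cell}).
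\item \textit{Leverage.} Errors in a local volatility estimate are correlated with the moves of the volatility. We avoid this correlation by comparing the present forecast error with the future revisions of the forecast.
\item \textit{Necessity.} Nothing is assumed about $g$, so least favourable models cannot be written down in advance. We obtain $\Phi$ from the value function of a martingale control problem.
\end{itemize}

Several tools are borrowed. Matching moments to hide a nonpolynomial function is due to \cite{lns99,cl11}. The passage from a bound on dyadic martingales to a convex function is Pisier's method \cite{p75}; it is applied to differences of convex functions in \cite{kkv08}. The slow variation of the Hessian of a log-Laplace transform is the mechanism behind the entropic barrier \cite{be19}, and the associated covering is that of \cite[Section 1.4]{h83}.

Section \ref{sec:model} describes the model and Section \ref{sec:method} the estimators. Section \ref{sec:asymp} states the results, Section \ref{sec:app} computes rates for classes of functionals, and Section \ref{sec:conclude} concludes. All proofs are in the appendices.

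\section{Setting}\label{sec:model}
Let $\V$ be the space of symmetric $d\times d$ matrices with the Frobenius norm $|\cdot|$, and let $m=\dim\V$. Fix an open convex set $\cO\subset\V$ of positive definite matrices and a continuous function $g:\cO\to\R$. The letter $\s$, with or without a subscript, denotes a nonempty compact convex subset of $\cO$.

\subsection{Signal}
On a filtered probability space with filtration $(\F_t)_{0\le t\le1}$, the $\R^d$-valued efficient price and its volatility matrix are
\[
X=X_0+A+Z,\qquad \langle Z\rangle_t=\int_0^tc_s\ds s,\qquad c=c_0+B+M .
\]
Here $Z$ is a continuous martingale, $M$ is a c\`adl\`ag martingale, and $A$ and $B$ are adapted c\`adl\`ag processes of finite variation. The process $A$ contains the drift and the jumps of the price. We require $c_t\in\s$ for all $t$, and
\begin{equation}\label{class}
\E\int_0^1|\mathrm dB_t|\le L,\qquad \E\Big[1\wedge\int_{(s,t]}|\mathrm dA|\,\Big|\,\F_s\Big]\le L(t-s)\quad(s<t).
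\end{equation}
The dependence between $M$ and $Z$ is unrestricted.

\subsection{Noise and sampling}
We observe $Y_j=X_{j/n}+\varepsilon_j$ for $j=1,\dots,n$. Given $\F_1$, the $\varepsilon_j$ are independent and centered, with $\E[|\varepsilon_j|^4\mid\F_1]\le L$. As in \cite{j09}, the conditional law of $\varepsilon_j$ is $\F_{j/n}$-measurable. It is otherwise unknown.

Let $\cP(\s,L)$ be the class of all such models. After the usual localization, the models of \cite{c24} with positive definite volatility are of this form. The minimax risk is
\[
R_n(g;\s,L)=\inf_{\widehat S}\ \sup_{P\in\cP(\s,L)}\E_P\big|\widehat S(Y_1,\dots,Y_n)-S(g)\big| .
\]

For lower bounds we use a much smaller class $\cP^0(\s,L)$. In it $X=\int c^{1/2}\ds W$ for a Brownian motion $W$, the noise is i.i.d.\ standard Gaussian, and $c$, $W$ and the noise are independent. The volatility is a martingale that moves by finitely many jumps, with $\mathrm d\tr\langle c\rangle_t\le L\ds t$. We write $R_n^0$ for its minimax risk. We always take $L\ge d(d+2)$, so that $R_n^0\le R_n$.

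\subsection{Notations}
Constants $C$ may change from line to line. They do not depend on $n$, on $N$, on the model within its class, or on the points at which functions are evaluated. We write $a\lesssim b$ if $a\le C(\log N)^Cb$ for all large $N$. A \emph{control function} is a convex Lipschitz function on $\V$. For convex $\Phi$ we put
\[
u_\Phi(x,e)=|e|^2\,\delta_e^2\Phi(x).
\]

\section{Methodology}\label{sec:method}
\subsection{Local statistics}
Let $l_n=4\lceil\sqrt n/4\rceil$, $N=\lfloor n/l_n\rfloor$, $\tau=l_n/n$ and $t_b=b\tau$. For $0\le b<N$, block $b$ consists of the indices $bl_n<j\le(b+1)l_n$. Put $s_j=-1$ on the first half of the block and $s_j=1$ on the second half. We pre-average the even and the odd observations separately:
\[
\overline Y_b^{\,r}=\sqrt{\frac3\tau}\ \frac4{l_n}\sum_{j\text{ in block }b,\ j\equiv r\ (\mathrm{mod}\ 2)}s_jY_j,\qquad r=0,1 .
\]
Let $\Pi$ be the projection of $\R^d$ onto the ball of radius $(\log n)^2$. Define $T_b$ as the symmetric part of $\Pi\overline Y_b^{\,0}\otimes\Pi\overline Y_b^{\,1}$, with entries rounded to multiples of $1/N$. The cross product removes the noise bias and $\Pi$ limits the effect of jumps. Because of the rounding, $T=(T_0,\dots,T_{N-1})$ takes finitely many values.

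\subsection{Estimators of functionals}
\begin{defn}\label{def.forecast}
For a model $P$, the \emph{forecast estimator} is
\[
\widehat S_P(g)=\frac1N\sum_{b=0}^{N-1}g(\hc_b),\qquad \hc_b=\E_P[c_{t_b}\mid T_0,\dots,T_{b-1}] .
\]
\end{defn}
The forecasts lie in $\s$, so they are positive definite. They do not depend on $g$, and no window length or bias correction is involved. They do depend on $P$. The second estimator does not.

\begin{defn}\label{def.minimax}
The \emph{model-free estimator} is $\widehat S(g)=\widehat f(T)$, where $\widehat f$ minimizes
\[
f\mapsto\sup_{P\in\cP(\s,L)}\E_P|f(T)-S(g)|
\]
among the functions $f$ bounded in absolute value by $\sup_\s|g|$.
\end{defn}
This is the minimization of a continuous convex function over a finite-dimensional cube. Its purpose is to establish the rate, and we make no claim about its computational cost.

\section{Asymptotics}\label{sec:asymp}
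\subsection{Elements}
\begin{defn}\label{def.C}
Let $0<\beta\le1/2$. The function $g$ satisfies \emph{condition} $(\mathrm C_\beta)$ if for every $\s$ there are a control function $\Phi$ and a constant $C$ such that
\begin{equation}\label{Cbeta}
|\delta_e^2g(x)|\le C\,u^\beta\log^C(2+1/u),\qquad u=u_\Phi(x,e),
\end{equation}
whenever $x\pm e\in\s$. The right side is zero when $u=0$. Let $\beta(g)$ be the supremum of such $\beta$, with $\beta(g)=0$ if there is none.
\end{defn}

\subsection{Minimax rates}
\begin{thm}\label{thm.upper}
If $g$ satisfies $(\mathrm C_\beta)$, then for all $\s$ and $L$ there is a constant $C$ such that, for large $n$,
\[
\sup_{P\in\cP(\s,L)}\Big(\E_P|\widehat S_P(g)-S(g)|+\E_P|\widehat S(g)-S(g)|\Big)\le Cn^{-\beta/2}(\log n)^C .
\]
\end{thm}

\begin{thm}\label{thm.lower}
Let $0<\beta\le1/2$. Suppose that for all $\s$ and $L$ there is a constant $C$ with $R_n^0(g;\s,L)\le Cn^{-\beta/2}(\log n)^C$ for large $n$. Then $g$ satisfies $(\mathrm C_\beta)$.
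\end{thm}

Thus $(\mathrm C_\beta)$ is equivalent to attainability of the rate $n^{-\beta/2}$ up to a power of $\log n$. The equivalence holds over every class between $\cP^0$ and $\cP$.

\begin{corol}\label{cor}
For every nonconstant continuous $g$,
\[
\sup_{\s,L}\ \limsup_{n\to\infty}\frac{\log R_n(g;\s,L)}{\log n}=-\frac{\beta(g)}2 ,
\]
and the same is true with $R_n^0$ in place of $R_n$.
\end{corol}
In particular, leverage, price jumps of finite variation and ignorance of the noise law do not change the exponent of any functional.

\begin{remk}\label{remk.nonoise}
If the prices are observed without noise, the same results hold with $n^{-\beta}$ in place of $n^{-\beta/2}$; see Appendix \ref{apdx:rest}. Noise therefore halves the exponent of every functional.
\end{remk}

\section{Applications}\label{sec:app}
\subsection{Computing the exponent}
Definition \ref{def.C} makes sense for a continuous function on any open convex subset of a Euclidean space. Let $s(g)$ be the supremum of those $s\in[0,2]$ for which $|\delta_e^2g(x)|\le C|e|^s$ on compact sets. Call $g$ a \emph{DC function} if it is locally a difference of two convex functions.

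\begin{prop}\label{prop.calc}
\begin{enumerate}
\item[(a)] Every $g$ satisfies $s(g)/4\le\beta(g)\le s(g)/3$.
\item[(b)] If $g$ is DC, then $\beta(g)\ge s(g)/(s(g)+2)\ge1/3$. If in addition $g\notin\mathcal C^1$, then $\beta(g)=1/3$.
\item[(c)] If $\psi$ is a $\mathcal C^2$ map, then $\beta(f\circ\psi)\ge\beta(f)$. Equality holds if $\psi$ is a submersion onto the domain of $f$.
\item[(d)] If $f$ is a function of one variable, then $\beta(f)$ is the supremum of $1/p$ over those $p\ge2$ for which
\[
\int_J|\delta_t^2f(y)|^p\ds y=O(t^{4-\epsilon})\quad(t\downarrow0)
\]
for all compact intervals $J$ in the domain and all $\epsilon>0$. In particular, $\beta(f)=1/2$ if and only if $f\in H^s_{\rm loc}$ for all $s<2$.
\item[(e)] If $f$ is positively homogeneous of degree $s\in(0,2)$ on $\R^q$, is $\mathcal C^2$ away from the origin, and is not linear, then $\beta(f)=\min(s/3,1/2)$.
\end{enumerate}
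\end{prop}
Parts (c) and (d) give an explicit answer for $d=1$. They also cover arbitrary continuous functions of a portfolio variance, a correlation or a regression coefficient.

\subsection{Examples}
The rates below are understood up to factors $n^{o(1)}$, in the sense of Corollary \ref{cor}.

\begin{eg}[Payoffs]
Let $\psi(c)$ be a portfolio variance or a correlation, let $\kappa$ be an interior value of $\psi$, and let $0<s<2$. The partial moment $g=(\psi-\kappa)_+^s$ has the rate $n^{-\min(s/6,1/4)}$. A call payoff has the rate $n^{-1/6}$, and the rate for smooth functionals returns at $s=3/2$.
\end{eg}

\begin{eg}[Optimization problems]
The minimal variance over a compact set of portfolios is concave in $c$. The squared distance from $c$ to any closed set of matrices, such as those with a factor structure, is DC. Such functionals always admit the rate $n^{-1/6}$. No better rate is possible once they fail to be $\mathcal C^1$ at a single point.
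\end{eg}

\begin{eg}[Factor loadings]
Let $d=2$ and let $\cO$ be the whole positive definite cone. The squared first coordinate $q_1^2$ of the leading unit eigenvector is discontinuous where the eigenvalues $\lambda_1\ge\lambda_2$ meet. One remedy is to weight it by the gap and take $g=(\lambda_1-\lambda_2)^sq_1^2$ with $0<s<2$. This is a homogeneous function of the traceless part of $c$. By (c) and (e), it has the rate $n^{-1/4}$ exactly when $s\ge3/2$.
\end{eg}

\begin{eg}[Lipschitz functions]
Let $d=1$ and let $g$ be the distance to a symmetric Cantor set in $\cO$ with constant ratio and dimension $\alpha\in(0,1)$. Then $|\delta_t^2g|\le2t$, and $\delta_t^2g$ vanishes outside a set of measure $O(t^{1-\alpha})$. Also $|\delta_t^2g|\ge t$ within $t/2$ of the midpoint of each gap longer than $4t$. Hence $\int|\delta_t^2g|^p\asymp t^{p+1-\alpha}$, and the rate is $n^{-1/(6+2\alpha)}$.
\end{eg}

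\section{Conclusion}\label{sec:conclude}
The minimax rate for an integrated functional of the volatility matrix is governed by one inequality between the second differences of $g$ and those of a convex function. The inequality is necessary and sufficient, and it is the same with and without noise.

The theorems do not identify the power of the logarithm or a limit law. For smooth $g$, both are provided by \cite{c24}. The rates are worst-case rates, so additional structure, such as a nondegenerate volatility of volatility, may permit faster ones. A computationally efficient version of Definition \ref{def.minimax} remains to be found.

\appendix
\section{Theoretical preliminaries for proofs}\label{apdx:prelim}
\subsection{Classical facts}
Let $\osc_k(g;x,e)$ be the uniform distance on $[-1,1]$ from $s\mapsto g(x+se)$ to the polynomials of degree at most $k$. For II--V below, see \cite{dl93}.

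I. (Borell \cite{b74}.) A centered linear functional $U$ of a log-concave random vector satisfies $\E\exp(|U|/(C\sd U))\le2$, with a universal constant $C$.

II. Interpolation at the $k+1$ Chebyshev nodes has norm at most $C\log(k+2)$ on $\mathcal C[-1,1]$. A polynomial $p$ of degree $k$ satisfies Markov's inequality $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$.

III. (Whitney, Marchaud.) $\osc_1(g;x,e)$ is at most a constant times the largest absolute second difference of $g$ on a subsegment of $[x-e,x+e]$. Moreover, $g$ is locally H\"older of every order below $\min(s(g),1)$, and $g\in\mathcal C^1$ if $s(g)>1$. Since $u_\Phi(x,e)\le C|e|^3$, condition $(\mathrm C_\beta)$ gives $s(g)\ge3\beta$. It therefore implies that $g$ is locally $2\beta$-H\"older.

IV. (Duality.) There are two probability measures on $[-1,1]$, with equal moments up to order $k$, under which the integrals of $g(x+se)$ differ by $2\osc_k(g;x,e)$.

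V. (Besov embedding.) If $p\ge1$, $1<\gamma<2p$ and $I=[x-e,x+e]\subset\R$, then for continuous $f$
\[
\osc_1(f;x,e)^p\le C|I|^{\gamma-1}\iint_{t>0,\ y\pm t\in I}|\delta_t^2f(y)|^p\,t^{-\gamma-1}\ds y\ds t .
\]

VI. A bounded midpoint convex function on a convex set is convex in the interior. A convex Lipschitz function on a convex set extends to a control function with the same Lipschitz constant.

VII. For convex $\Phi$, the map $e\mapsto\delta_e^2\Phi(x)$ is convex and even. Hence $u_\Phi(x,e/\lambda)\le\lambda^{-3}u_\Phi(x,e)$ for $\lambda\ge1$, and the set
\[
\cE(\Phi,x,h)=\{e:\delta_e^2\Phi(x)\le h\}
\]
is convex and symmetric. After subtraction of a supporting affine function at $x$, the function $\Phi$ takes values in $[0,h]$ on $x+\cE(\Phi,x,h)$. So its second difference on any segment in that set is at most $2h$.

\subsection{Two lemmas on convex functions}
For differentiable convex $F$ write $D_F(z,x)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$.

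\begin{lem}\label{lem.reg}
Let $\Phi$ be a control function with $\Lip\Phi\le K$, where $K>0$, and let $h>0$. There is a smooth control function $\Phi_h$ with positive definite Hessian and $\Lip\Phi_h\le CK$ such that the norms $\|e\|_x^2=\nabla^2\Phi_h(x)[e,e]/h$ have the following properties.
\begin{enumerate}
\item[(a)] If $\|e\|_x\le1$, then $\frac12\|\cdot\|_x\le\|\cdot\|_{x+e}\le2\|\cdot\|_x$.
\item[(b)] If $\|e\|_x\le1$, then $\delta_e^2\Phi(x)\le h$.
\item[(c)] For all $e$, $D_{\Phi_h}(x+e,x)\ge\frac h8\min(\|e\|_x^2,1)$.
\end{enumerate}
The constant $C$ depends only on $m$.
\end{lem}
\begin{proof}
Replace $\Phi$ by $\Phi+K|\cdot|$, which only increases second differences. The conjugate $\Phi^*$ is then finite on a convex set with nonempty interior that lies in $\{|p|\le2K\}$. Put $\eta=h/(2m+2)$ and
\[
F(x)=\eta\log\int\exp\big((\langle p,x\rangle-\Phi^*(p))/\eta\big)\ds p .
\]
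Let $\nu_x$ be the probability with density proportional to $\exp(-V)$, where $V(p)=(\Phi(x)+\Phi^*(p)-\langle p,x\rangle)/\eta$ is convex and nonnegative. Then $\nabla F(x)$ is the mean $\bar p$ of $\nu_x$, and $\eta\nabla^2F(x)$ is its covariance.

Let $U(p)=\langle p-\bar p,e\rangle/\eta$. The density of $\nu_{x+e}$ with respect to $\nu_x$ is proportional to $\exp(U)$. By I, if $\sd U\le\kappa_0$ for a small universal $\kappa_0$, then $\E\exp(2U)\le2$, and this density is within $C\sd U$ of $1$ in $L^2(\nu_x)$. By I again, the $L^4$ and $L^2$ norms of centered linear functionals are comparable. So the Cauchy--Schwarz inequality shows, for small $\kappa_0$, that their variances under $\nu_x$ and $\nu_{x+e}$ differ by a factor of at most $4$. Set $\Phi_h=(2m+2)\kappa_0^{-2}F$. Then $\|e\|_x=\sd U/\kappa_0$, and (a) follows. Taylor's formula and monotonicity along rays give (c).

For (b), fix $p_0$ with $V(p_0)<\infty$. Substitute $p=(p_0+p')/2$ and use $V(p)\le V(p_0)+V(p')$. This gives
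\[
2\ge\E\exp(2U)\ge2^{-m}\exp\big(U(p_0)-V(p_0)\big)\,\E\exp(U)\ge2^{-m}\exp\big(U(p_0)-V(p_0)\big).
\]
Therefore $\Phi(x+e)-\Phi(x)-\langle\bar p,e\rangle=\eta\sup(U-V)\le(m+1)\eta$. Add the same inequality for $-e$.
\end{proof}

The next lemma builds one convex function that dominates translates of $\Phi$, although the translations vary from place to place. A \emph{box} is a rectangular parallelepiped centered at the origin, with any orientation. Its \emph{grid} is the set of $J=(k+1)^m$ points formed by the Chebyshev nodes along its axes.

\begin{lem}\label{lem.glue}
Let $\Phi$, $K$, $h$ be as above, and let $a>0$. There is a control function $\Theta=\Phi^{h,a}$ with $\Lip\Theta\le CJK$ and the following property. For each $x$ there is a box $\mathsf P$ such that, with $\cE=\cE(\Theta,x,h)$:
\begin{enumerate}
\item[(i)] $\cE\cap\{|e|\le a\}\subset\mathsf P\subset\{|e|\le\sqrt m\,a\}$;
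\item[(ii)] $\cE+\mathsf P\subset\cE(\Phi,x,h)$;
\item[(iii)] $\Theta-\Phi(\cdot+y)$ is convex on $x+\cE$ for every $y$ in the grid of $\mathsf P$.
\end{enumerate}
\end{lem}
\begin{proof}
Use the norms of Lemma \ref{lem.reg}. Choose a maximal family $(x_i)$ for which the balls $\{\|z-x_i\|_i<1/100\}$ are disjoint, where $\|\cdot\|_i=\|\cdot\|_{x_i}$. By maximality and (a), every $x$ satisfies $\|x-x_i\|_i\le1/20$ for some $i$. By (a) and comparison of volumes, every point has a neighbourhood that meets at most $\kappa_1=\kappa_1(m)$ of the sets $O_i=\{\|z-x_i\|_i<1/2\}$.

Let $r_1,\dots,r_m$ be the semiaxes of the ellipsoid $\{\|e\|_i\le1\}$. Let $\mathsf P_i$ be the box with the same axes and with half-sides $\min(a,r_j/(4\sqrt m))$. Then $\|e\|_i\le1/4$ on $\mathsf P_i$. Let $\widetilde\Phi_i$ be $\Phi$ minus a supporting affine function at $x_i$, and put
\[
f_i(z)=\sum_{y\in\text{grid of }\mathsf P_i}\widetilde\Phi_i(z+y),\qquad q_i(z)=16Jh\|z-x_i\|_i^2 .
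\]
By (b), $0\le f_i\le Jh$ on $O_i$. Define $\zeta_i=(f_i+Jh-q_i)_+$ on $O_i$ and $\zeta_i=0$ elsewhere. This function vanishes near the boundary of $O_i$, and equals $f_i+Jh-q_i$ where $\|z-x_i\|_i\le1/4$.

On $O_i$, the function $\zeta_i+q_i$ is a maximum of two convex functions, and $128J\Phi_h-q_i$ is convex by (a). Hence $\zeta_i+128J\Phi_h$ is convex on $\V$. Set
\[
\Theta=(128J\kappa_1+1024m)\,\Phi_h+\sum_i\zeta_i .
\]
Then $\Theta-1024m\,\Phi_h$ is convex on $\V$, and $\Theta-f_i$ is convex on $\{\|z-x_i\|_i<1/4\}$. The sum $\sum_i\zeta_i$ is bounded, and the Lipschitz constant of a convex function is determined by its growth at infinity. So $\Lip\Theta\le CJK$.

Given $x$, take $i$ with $\|x-x_i\|_i\le1/20$, and let $\mathsf P=\mathsf P_i$. If $e\in\cE$, then (c) gives $\|e\|_x\le1/(16\sqrt m)$, so $\|e\|_i\le1/(8\sqrt m)$. This proves (i) and (iii). For $e\in\cE+\mathsf P$ we get $\|e\|_x\le2\|e\|_i\le3/4$, and (b) proves (ii).
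\end{proof}

\subsection{From segments to boxes}
Let $\s$ lie in the interior of $\s_1$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $\s$ and is supported in the interior of $\s_1$. Put $\widetilde g=\chi g$, extended by zero to $\V$. Let $\cD$ be the set of powers of two in $[N^{-1},N]$.

\begin{prop}\label{prop.cell}
Let $0<\beta\le1/2$. Suppose that for every large $N$ there are an integer $k\lesssim1$ and a control function $\Phi$ with $\Lip\Phi\lesssim1$ such that
\begin{equation}\label{H}
\osc_k(g;x,e)\lesssim N^{-\beta}+u_\Phi(x,e)^\beta\qquad\text{for }x\pm e\in\s_1 .
\end{equation}
Then there is a function $\Psi=\frac12|\cdot|^2+\Psi_0$, where $\Psi_0$ is a control function with $\Lip\Psi_0\lesssim1$, that has the following property. Let $\|\cdot\|_{Q(x)}$ be the norm whose unit ball is the convex hull of
\[
Q(x)=\{e:Nu_\Psi(x,e)\le1\}.
\]
For every $x$ there is an affine function $\ell_x$ with
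\begin{equation}\label{cell}
|\widetilde g(x+e)-\ell_x(x+e)|\lesssim N^{-\beta}\big(1+\|e\|_{Q(x)}^2\big)\qquad\text{for all }e\in\V .
\end{equation}
\end{prop}

\begin{proof}
\textit{Step 1: cutoff.} On a segment in $\s_1$, multiply the best polynomial approximation of $g$ by the first-order Taylor polynomial of $\chi$. This gives $\osc_{k+1}(\widetilde g)\le\osc_k(g)+C|e|^2$. Any other segment either misses the support of $\chi$ or has length bounded below. After increasing $k$ by one, we have
\begin{equation}\label{H2}
\osc_k(\widetilde g;x,e)\lesssim N^{-\beta}+\big(u_\Phi(x,e)+|e|^4\big)^\beta\qquad\text{for all }x,e\in\V .
\end{equation}

\textit{Step 2: the function $\Psi$ and a basis.} Using Lemmas \ref{lem.reg} and \ref{lem.glue}, put
\[
\Phi^{(0)}=\Phi,\qquad\Phi^{(j)}=\sum_{h,a\in\cD}\big(\Phi^{(j-1)}\big)^{h,a}\quad(1\le j\le m),\qquad\Psi_0=\sum_{j=1}^m\sum_{h\in\cD}\big(\Phi^{(j)}\big)_h .
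\]
All these functions have Lipschitz constants $\lesssim1$. Fix $x$. For large $N$,
\begin{equation}\label{balls}
\{|e|\le N^{-1/2}\}\subset Q(x)\subset\{|e|\le N^{-1/4}\}.
\end{equation}
Choose $e_1,\dots,e_m\in Q(x)$ with maximal absolute determinant, ordered by increasing length. By Cramer's rule, every $e=\sum_jt_je_j$ satisfies $\max_j|t_j|\le\|e\|_{Q(x)}$. In particular $1\le\|e_j\|_{Q(x)}\le N^{1/2}|e_j|$.

\textit{Step 3: polynomial approximation.} Let $f(t)=\widetilde g(x+\sum_jt_je_j)$ and $1\le R\le N^{1/4}$. We claim that on $[-R,R]^m$ the function $f$ differs by $\lesssim N^{-\beta}R^2$ from a polynomial of degree at most $m^2k$.

Let $a_j$ and $h_j$ be the least powers of two with $a_j\ge R|e_j|$ and $h_j\ge16m^2R^2/(N|e_j|^2)$. They belong to $\cD$, and $h_1\ge\dots\ge h_m$. Put $\cE_0=\V$ and $\cE_j=\cE(\Phi^{(j)},x,h_j)$. For $i\ge j$ we have $\delta^2_{e_i}\Psi(x)\le1/(N|e_j|^2)$. Apply Lemma \ref{lem.reg}(c) to the summand $(\Phi^{(j)})_{h_j}$ of $\Psi$. It shows that $e_i$ has norm at most $1/(mR)$ in the corresponding norm at $x$. By Lemma \ref{lem.reg}(b),
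\begin{equation}\label{tail}
\sum_{i\ge j}t_ie_i\in\cE_j\qquad\text{whenever }\max_i|t_i|\le R .
\end{equation}

Let $\mathsf P_j$ be the box that Lemma \ref{lem.glue} provides at $x$ for $(\Phi^{(j-1)})^{h_j,a_j}$. Then $t_je_j\in\mathsf P_j$ for $|t_j|\le R$, and
\begin{equation}\label{nest}
\cE_j+\mathsf P_j\subset\cE(\Phi^{(j-1)},x,h_j)\subset\cE_{j-1}.
\end{equation}
Let $y_i$ be any grid point of $\mathsf P_i$. By Lemma \ref{lem.glue}(iii), (\ref{nest}) and induction on $j$,
\begin{equation}\label{dom}
\Phi^{(j)}-\Phi(\cdot+y_1+\dots+y_j)\quad\text{is convex on }x+\cE_j .
\end{equation}

Now let $z=x+y_1+\dots+y_{j-1}+\sum_{i>j}t_ie_i$. Combine (\ref{tail}), (\ref{nest}), statement (\ref{dom}) for $j-1$, and VII. They show that the second difference of $\Phi$ on any segment in $z+\mathsf P_j$ is at most $2h_j$. Such a segment has half-length at most $\sqrt m\,a_j$, and $a_j^2h_j+a_j^4\le CR^4/N$. By (\ref{H2}), $\osc_k(\widetilde g)\lesssim N^{-\beta}R^2$ on each such segment.

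Interpolate along one axis of $\mathsf P_j$ at a time. By II,
\[
\Big|\widetilde g(z+t_je_j)-\sum_{y_j}L_{y_j}(t_je_j)\,\widetilde g(z+y_j)\Big|\lesssim N^{-\beta}R^2 ,
\]
where the Lagrange polynomials of the grid satisfy $\sum_{y_j}|L_{y_j}|\lesssim1$ on $\mathsf P_j$. Use this for $j=1,\dots,m$ in turn. It shows that $f(t)$ differs by $\lesssim N^{-\beta}R^2$ from
\[
\sum_{y_1,\dots,y_m}\widetilde g(x+y_1+\dots+y_m)\prod_{j=1}^mL_{y_j}(t_je_j),
\]
which proves the claim.

\textit{Step 4: affine approximation.} Let $i_0=\lfloor\frac14\log_2N\rfloor$ and $\square_i=[-2^i,2^i]^m$. For $0\le i<i_0$, let $p_i$ be the polynomial of Step 3 with $R=2^i$. For $i\ge i_0$, let $p_i=0$. Since $f$ is bounded and $\beta\le1/2$, we have $|f-p_i|\lesssim N^{-\beta}4^i$ on $\square_i$ for all $i\ge0$. Markov's inequality gives
\[
\sup_{\square_i}|\nabla^r(p_{i+1}-p_i)|\lesssim N^{-\beta}2^{(2-r)i},\qquad r=0,1,2 .
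\]
At most $i_0$ of these differences are nonzero. Summing the case $r=2$ over the indices from $i$ upward gives $|\nabla^2p_i|\lesssim N^{-\beta}$ on $\square_i$. Summing the cases $r=0,1$ over the indices below $i$ shows that the first-order Taylor polynomials of $p_i$ and $p_0$ at the origin differ by $\lesssim N^{-\beta}4^i$ on $\square_i$. So $f$ differs by $\lesssim N^{-\beta}4^i$ on $\square_i$ from the first-order Taylor polynomial of $p_0$, for every $i$. This is (\ref{cell}).
\end{proof}

\section{Derivation for Theorem \ref{thm.upper}}\label{apdx:upper}
Fix $P\in\cP(\s,L)$. Write $c_b=c_{t_b}$,
\[
\G_b=\F_{t_b}\vee\sigma(\varepsilon_j:j\le bl_n),\qquad\T_b=\sigma(T_0,\dots,T_{b-1})\subset\G_b .
\]
By the noise assumption, conditioning on $\G_b$ and on $\F_{t_b}$ have the same effect on variables that depend only on $\F_1$ and on later noise.

By III and VII, condition $(\mathrm C_\beta)$ implies (\ref{H}) with $k=1$. Let $\Psi$, $Q$ and $\ell_x$ be given by Proposition \ref{prop.cell}. They do not depend on $P$. The function $\widetilde g$ is $2\beta$-H\"older. Comparing (\ref{cell}) at $e=0$ and at $|e|=N^{-1/2}$, and using (\ref{balls}), we get
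\begin{equation}\label{slope}
|\nabla\ell_x|\lesssim N^{1/2-\beta}.
\end{equation}

\subsection{Properties of the local statistics}
\begin{lem}\label{lem.T}
We have $T_b=c_b+\xi_b+\rho_b+\rho_b'$, where $\xi_b=T_b-\E[T_b\mid\G_b]$ and
\[
|\xi_b|\lesssim1,\qquad|\rho_b|\lesssim N^{-1/2},\qquad|\rho_b'|\le C,\qquad\sum_b\E|\rho_b'|\le C .
\]
\end{lem}
\begin{proof}
We work conditionally on $\G_b$. Summation by parts gives
\[
\overline Y_b^{\,r}=\sqrt{3/\tau}\int\varphi^r\ds X+\overline\varepsilon^{\,r},
\]
where $0\le\varphi^r\le1$ is within $C/l_n$ of the tent function of height one on $(t_b,t_{b+1}]$. In particular $(3/\tau)\int\varphi^0\varphi^1\ds t=1+O(1/l_n)$. Let $V^r$ be $\overline Y_b^{\,r}$ with the contribution of $A$ removed. By (\ref{class}), $|\Pi\overline Y_b^{\,r}-\Pi V^r|$ has mean at most $CN^{-1/2}$.

The variable $\overline\varepsilon^{\,r}$ is a sum of $l_n/2$ noise terms with weights $O(l_n^{-1/2})$. Split each $\varepsilon_j$ according to whether $|\varepsilon_j|\le l_n^{1/2}$, and center both parts given $\F_1$. By the fourth moment bound, the weighted sum of the large parts has $L^2$ norm $O(l_n^{-1/2})$. By Bernstein's inequality, that of the small parts has exponential tails. The contribution of $Z$ has Gaussian tails because $c$ is bounded. Hence $\Pi V^r-V^r$ has $L^2$ norm $O(N^{-1/2})$.

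Finally, $\overline\varepsilon^{\,0}$ and $\overline\varepsilon^{\,1}$ are centered and independent given $\F_1$. So $V^0\otimes V^1$ has the same mean as $(3/\tau)\int\varphi^0\varphi^1c_t\ds t$. The lemma follows with
\[
\rho_b'=\frac3\tau\int\varphi^0\varphi^1\,\E[c_t-c_b\mid\G_b]\ds t,
\]
since $\E[c_t-c_b\mid\G_b]=\E[B_t-B_{t_b}\mid\G_b]$.
\end{proof}

\subsection{Properties of the forecasts}
For the analysis only, extend the sequences to $b\ge N$ by setting $c_b=T_b=c_N$, $\G_b=\G_N$ and $\xi_b=\rho_b=\rho_b'=0$, and freeze $B$ at $t_N$. This does not affect the estimator.

Let $\hc_b$, $\widehat\rho_b$ and $\widehat\rho_b'$ be the conditional expectations of $c_b$, $\rho_b$ and $\rho_b'$ given $\T_b$, and put $\widehat\xi_b=T_b-\E[T_b\mid\T_b]$. Then $\widehat\xi$, $\widehat\rho$ and $\widehat\rho'$ obey the bounds of Lemma \ref{lem.T}, and
\begin{equation}\label{two}
c_b-\hc_b=(\widehat\xi_b-\xi_b)+(\widehat\rho_b-\rho_b)+(\widehat\rho_b'-\rho_b').
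\end{equation}
The $\xi_b$ are martingale differences for $(\G_b)$, and the $\widehat\xi_b$ are martingale differences for $(\T_b)$.

\begin{lem}\label{lem.track}
$\displaystyle\frac1N\sum_{b<N}\E\,\|c_b-\hc_b\|_{Q(\hc_b)}^2\lesssim1$.
\end{lem}
\begin{proof}
Let $w$ range over $1,2,4,\dots,w_*$, where $N/2<w_*\le N$. For a sequence $V$ write
\[
\mathsf A_{b,w}V=\E\Big[\frac1w\sum_{s=0}^{w-1}V_{b+s}\,\Big|\,\G_b\Big].
\]
For each $w$ we split the forecast error as
\[
c_b-\hc_b=\nu_{b,w}+v_{b,w},\qquad\nu_{b,w}=\mathsf A_{b,w}(\widehat\xi+\widehat\rho-\rho).
\]

\textit{The first part is short.} We have $|\nu_{b,w}|\lesssim1$. The inequalities of Jensen and Burkholder give
\begin{equation}\label{short}
\E|\nu_{b,w}|^4\lesssim w^{-2}.
\end{equation}

\textit{The function $\Psi$ is nearly affine along the second part.} Apply $\mathsf A_{b,w}$ to (\ref{two}) and use $\mathsf A_{b,w}\xi=0$. This gives
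\begin{equation}\label{future}
\hc_b+v_{b,w}=\mathsf A_{b,w}\hc+r_{b,w},\qquad r_{b,w}=c_b-\mathsf A_{b,w}c+\mathsf A_{b,w}(\widehat\rho'-\rho').
\end{equation}
Here $|r_{b,w}|\le C$ and $\sum_{b<N}\E|r_{b,w}|\le Cw$, by (\ref{class}) and Lemma \ref{lem.T}.

Put $\Gamma=\frac12|\cdot|^2+\sum_{h\in\cD}(\Psi_0)_h$. For bounded $v$, apply Lemma \ref{lem.reg}(c) and (b) with the least $h\in\cD$ that exceeds $8D_\Gamma(x+v,x)$. We obtain
\begin{equation}\label{sym}
\delta_v^2\Psi(x)\le C\big(D_\Gamma(x+v,x)+N^{-1}\big).
\end{equation}
By the tower property,
\[
\E D_\Gamma(\hc_{b+s},\hc_b)=\E\Gamma(\hc_{b+s})-\E\Gamma(\hc_b)-\E\langle\nabla\Gamma(\hc_b),B_{t_{b+s}}-B_{t_b}\rangle .
\]
When we sum over $b<N$, the first two terms telescope, so the sum is $\lesssim s$. The function $D_\Gamma(\cdot,\hc_b)$ is convex, with Lipschitz constant $\lesssim1$ on bounded sets. Jensen's inequality, (\ref{future}) and (\ref{sym}) therefore give
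\begin{equation}\label{flat}
\sum_{b<N}\E\,\delta^2_{v_{b,w}}\Psi(\hc_b)\lesssim w .
\end{equation}

\textit{Combining the scales.} Fix $b$, drop it from the notation, and set
\[
K_1=1+\sum_ww|\nu_w|^2,\qquad K_2=1+\sum_w\frac Nw\,\delta^2_{v_w}\Psi(\hc).
\]
Write
\[
c-\hc=v_1+\sum_{w<w_*}(\nu_w-\nu_{2w})+\nu_{w_*}.
\]
We claim that each term $f$ on the right satisfies $Nu_\Psi(\hc,f/2)\lesssim K_1K_2$. For $f=\nu_w-\nu_{2w}=v_{2w}-v_w$, the first expression gives $|f/2|^2\le K_1/w$. The second expression and VII give $\delta^2_{f/2}\Psi(\hc)\le2K_2w/N$. For $f=v_1$ we have $|f|^2\le CK_1$ and $\delta^2_f\Psi(\hc)\le K_2/N$. For $f=\nu_{w_*}$ we have $|f|^2\le2K_1/N$ and $\delta^2_f\Psi(\hc)\lesssim1$. This proves the claim.

By VII, each term has $\|f\|_{Q(\hc)}\lesssim(K_1K_2)^{1/3}$. There are $O(\log N)$ terms, so
\[
\|c-\hc\|^2_{Q(\hc)}\lesssim(K_1K_2)^{2/3}\le K_1^2+K_2 .
\]
Take expectations, average over $b$, and use (\ref{short}) and (\ref{flat}).
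\end{proof}

\subsection{Error of the estimators}
Put $\pi_b=\nabla\ell_{\hc_b}$. It is $\T_b$-measurable, because $\hc_b$ takes finitely many values for $b<N$. By (\ref{cell}) and Lemma \ref{lem.track},
\[
\frac1N\sum_{b<N}\E\big|g(c_b)-g(\hc_b)-\langle\pi_b,c_b-\hc_b\rangle\big|\lesssim N^{-\beta}.
\]
Insert (\ref{two}) into the linear term. The sums involving $\xi$ and $\widehat\xi$ are martingales in their respective filtrations. With (\ref{slope}) and Lemma \ref{lem.T}, this gives
\[
\E\Big|\frac1N\sum_{b<N}\langle\pi_b,c_b-\hc_b\rangle\Big|\lesssim N^{1/2-\beta}N^{-1/2}=N^{-\beta}.
\]

Next, $\E|c_t-c_s|^2=\E|c_t|^2-\E|c_s|^2-2\E\langle c_s,B_t-B_s\rangle$ for $s<t$. So the expected sum of squared increments of $c$ over any deterministic partition is at most $C$. It follows that
\[
\sum_{b<N}\int_{t_b}^{t_{b+1}}\E|c_t-c_b|^2\ds t\le C/N .
\]
Since $g$ is $2\beta$-H\"older on $\s$, we get $\E|S(g)-N^{-1}\sum_{b<N}g(c_b)|\le CN^{-\beta}$. As $N\asymp\sqrt n$, this proves the bound for $\widehat S_P(g)$, uniformly in $P$.

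The class $\cP(\s,L)$ is closed under finite mixtures: put the mixing label in $\F_0$. The risk $\E_P|f(T)-S(g)|$ is affine in $P$, and it is convex and continuous in $f$ on a compact cube. For such a function the minimum and the supremum can be exchanged \cite{f53}. Hence
\[
\min_f\sup_P\E_P|f(T)-S(g)|=\sup_P\min_f\E_P|f(T)-S(g)|\le\sup_P\E_P|\widehat S_P(g)-S(g)| .
\]
This proves the bound for $\widehat S(g)$. \qed

\section{Derivation for Theorem \ref{thm.lower}}\label{apdx:lower}
In this appendix $N$ is a free large parameter. Take sets $\s\subset\s_1\subset\s_2$, each in the interior of the next.

\subsection{A Gaussian estimate}
Let $I=(t',t'']\subset[0,1]$ and $x\pm e\in\s_2$. Suppose that on $I$ the price is a Brownian motion with covariance $x+se$, where $|s|\le1$, and that the noise is standard Gaussian. Let $p_s$ be the joint density of $(Y_j-X_{t'})_{j/n\in I}$ and $X_{t''}-X_{t'}$.

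\begin{lem}\label{lem.gauss}
There is a constant $C_0$, depending only on $\s_2$, with the following property. Suppose that $\kappa=C_0|e|(1+\sqrt n|I|)^{1/2}\le1/2$. If $\mu$ and $\mu'$ are probability measures on $[-1,1]$ with equal moments up to order $k-1$, then $\|\int p_s\,(\mu-\mu')(\mathrm ds)\|_1\le6\kappa^k$.
\end{lem}
\begin{proof}
The covariance is $\Sigma+s\Delta$, with Kronecker products $\Sigma=H\otimes x+D\otimes\mathbf I_d$ and $\Delta=H\otimes e$. Here $H$ is the covariance of a scalar Brownian motion started at $t'$, taken at the observation times and at $t''$. The matrix $D$ is the projection that removes the last coordinate.

Let $(\lambda_i)$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. We have $C\Sigma\succeq(H+D)\otimes\mathbf I_d$, and the eigenvalues of $(H+D)^{-1}H$ lie in $[0,1]$. So $\sum_i\lambda_i^2\le C|e|^2\tr[(H+D)^{-1}H]$.

Divide $I$ into $q=\lceil\sqrt n|I|\rceil$ equal parts. Split the Brownian motion into its piecewise linear interpolation and the independent bridges, so that $H=H_1+H_2$. The matrix $H_1$ has rank at most $q$ and contributes at most $q$ to the trace. The range of $H_2$ lies in that of $D$, so $H_2$ contributes at most $\tr H_2\le(n|I|+1)n^{-1/2}$. Hence $\sum_i\lambda_i^2\le\kappa^2/4$ for a suitable $C_0$.

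After diagonalization, $p_s$ is a product of Gaussian densities with variances $1+s\lambda_i$. It extends analytically to complex $s$ with $|s|\le1/\kappa$. The Gaussian density with complex variance $\zeta=1+s\lambda_i$ has $L^1$ norm
\[
\big(1+(\operatorname{Im}\zeta/\operatorname{Re}\zeta)^2\big)^{1/4}\le\exp(|s\lambda_i|^2).
\]
So $\|p_s\|_1\le\exp(1/4)$ on that disc. By Cauchy's formula, the coefficient of $s^j$ in $p_s$ has $L^1$ norm at most $\exp(1/4)\kappa^j$. The terms with $j<k$ cancel, and the rest contribute at most $4\exp(1/4)\kappa^k$.
\end{proof}

\subsection{Construction of a control function}
\begin{lem}\label{lem.bellman}
There are constants $L$ and $C$ such that the following holds for large $N$, with $k=\lceil3\log_2N\rceil$ and $n=\lfloor N^2/\log^4N\rfloor$. There is a control function $\Phi_{[N]}$ with $\Lip\Phi_{[N]}\le C$ such that
\[
\osc_k(g;x,e)\le C\big(R_n^0(g;\s_2,L)+N^{-2}\big)
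\]
whenever $x\pm e\in\s_1$ and $Nu_{\Phi_{[N]}}(x,e)\le1$.
\end{lem}
\begin{proof}
Fix $r>0$. For $x\pm e\in\s_2$ define
\[
\omega(x,e)=\begin{cases}\min\big(1,\,1/(N|e|^2)\big)&\text{if }\osc_k(g;x,e)>r\text{ and }|e|\le N^{-1/4},\\0&\text{otherwise.}\end{cases}
\]
Every nonzero value of $\omega$ is at least $N^{-1/2}$. Consider dyadic martingales $z_j=z_{j-1}+\sigma_je_j$ with values in $\s_2$, where the $\sigma_j$ are independent fair signs and $e_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$. Put $\omega_j=\omega(z_{j-1},e_j)$. Let $U_q(x)$ be the supremum of $\E\sum_{j\le q}\omega_j$ over such martingales with $z_0=x$.

We first show that
\begin{equation}\label{dich}
\sup_{q,x}U_q(x)>1\quad\Longrightarrow\quad r\le C_1\big(R_n^0(g;\s_2,L)+N^{-2}\big).
\end{equation}
Take the least $q$ with $\sup_xU_q(x)>1$. Since $\omega\le1$, we have $\sup_xU_q(x)\le2$. Fix a martingale with $q$ steps and $\E\sum_j\omega_j>1$.

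\textit{Step 1: two models.} When $\omega_j>0$, take the two measures of IV for $(z_{j-1},e_j)$. They have a common mean $\bar s$. Average each of them with the point mass at $-\bar s$. This gives centered measures $\mu_j^\pm$ with equal moments up to order $k$, and
\[
\int g(z_{j-1}+se_j)\,(\mu_j^+-\mu_j^-)(\mathrm ds)>r .
\]

Let $\eta_j,\eta_j'$ be independent standard exponential variables, and let $\theta\in(0,1)$. Under the model $P_\pm$, the volatility performs step $j$ as follows.
\begin{itemize}
\item It waits at $z_{j-1}$ for a time $\theta|e_j|^2\eta_j$. If $\omega_j=0$, it then jumps to $z_j$.
\item If $\omega_j>0$, it jumps instead to $z_{j-1}+s_je_j$ with $s_j\sim\mu_j^\pm$. It stays there during an interval $I_j$ of length $\theta\omega_j\eta_j'$. It then jumps to $z_j$, with $P(\sigma_j=1\mid s_j)=(1+s_j)/2$.
\end{itemize}
After step $q$ it is constant. All jumps are conditionally centered, and $\mathrm d\tr\langle c\rangle_t\le\theta^{-1}\ds t$. So $P_\pm\in\cP^0(\s_2,L)$ for $L\ge1/\theta$. In both models the signs are fair, independent, and independent of the exponential variables.

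\textit{Step 2: the functionals differ.} Given the signs before step $i$, the expectation of $\sum_{j\ge i}(|e_j|^2+\omega_j)$ is at most $C_2=(\operatorname{diam}\s_2)^2+2$. Expanding the square shows that the full sum has second moment at most $2C_2^2$. Hence the total duration $\Lambda$ of the $q$ steps satisfies $\E\Lambda^2\le4C_2^2\theta^2$. It follows that
\[
\E\sum_j|I_j\cap[0,1]|\ge\theta\,\E\sum_j\omega_j-\E(\Lambda-1)_+\ge\theta-4C_2^2\theta^2=\theta/2
\]
for $\theta=1/(8C_2^2)$. The interval $I_j$ is determined by $\sigma_1,\dots,\sigma_{j-1}$ and the exponential variables, and given these, $s_j$ has law $\mu_j^\pm$. Outside the intervals $I_j$, the path has the same law in both models. Therefore
\begin{equation}\label{gap}
\E_+S(g)-\E_-S(g)\ge r\theta/2 .
\end{equation}

\textit{Step 3: the observations do not.} Give the observer all signs and exponential variables, the increments of $X$ outside the $I_j$, and the total increment of $X$ across each $I_j\cap[0,1]$. Given the signs and the exponential variables, the $s_j$ are independent with laws $(1+\sigma_js)\mu_j^\pm(\mathrm ds)$. These laws have equal moments up to order $k-1$. The two conditional laws of the enlarged data are products. They differ only in the factors belonging to the intervals $I_j\cap[0,1]$, and those factors are of the form in Lemma \ref{lem.gauss}.

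If $\eta_j'\le3\log N$, then $|e_j|^2(1+\sqrt n|I_j|)\le N^{-1/2}+3/\log N$. For large $N$, the two factors for $I_j$ are then within $6\cdot2^{-k}\le6N^{-3}$ in $L^1$. The event $\eta_j'>3\log N$ has probability $N^{-3}$. The expected number of intervals is at most $N^{1/2}\,\E\sum_j\omega_j\le2N^{1/2}$. So the laws of the observations are within $CN^{-5/2}$ in total variation.

Estimators may be taken bounded by $\sup_{\s_2}|g|$. Their means under $P_+$ and $P_-$ then differ by at most $CN^{-5/2}$. With (\ref{gap}), this gives $2R_n^0\ge r\theta/2-CN^{-5/2}$, which proves (\ref{dich}).

\textit{Step 4: the value function.} Take $r=2C_1(R_n^0(g;\s_2,L)+N^{-2})$. By (\ref{dich}), $U=\sup_qU_q$ has values in $[0,1]$. Conditioning on a first step gives
\[
U(x)\ge\omega(x,e)+\tfrac12\big(U(x+e)+U(x-e)\big).
\]
By VI, $\frac12|\cdot|^2-U$ is convex in the interior of $\s_2$. Being bounded, it is Lipschitz on $\s_1$ with a constant independent of $N$. Extend it from $\s_1$ to a control function $\Phi_{[N]}$. For $x\pm e\in\s_1$,
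\[
\delta_e^2\Phi_{[N]}(x)\ge|e|^2+2\omega(x,e).
\]
Suppose $\osc_k(g;x,e)>r$. If $|e|>N^{-1/4}$, then $Nu_{\Phi_{[N]}}\ge N|e|^4>1$. If $N^{-1/2}\le|e|\le N^{-1/4}$, then $Nu_{\Phi_{[N]}}\ge2$. If $|e|<N^{-1/2}$, then $\delta_e^2\Phi_{[N]}(x)\ge2$, which contradicts the Lipschitz bound for large $N$. This proves the lemma.
\end{proof}

\subsection{Return to second differences}
Assume the hypothesis of Theorem \ref{thm.lower}. For large $N$, let $\Phi$ be the sum of the $\Phi_{[N']}$ over the powers of two $N'\in[N_0,N]$, where $N_0$ is a large constant. Then $\Lip\Phi\lesssim1$.

Given $x\pm e\in\s_1$, apply Lemma \ref{lem.bellman} with the largest such $N'$ for which $N'u_\Phi(x,e)\le1$. If there is none, use the boundedness of $g$ on $\s_1$. Since $\osc_k$ decreases in $k$, this proves (\ref{H}) with $k=\lceil3\log_2N\rceil$.

Now apply Proposition \ref{prop.cell} with $N=2^j$, for all $j\ge j_0$, and evaluate (\ref{cell}) at $0$ and $\pm e$. We obtain a constant $C$ and convex functions $\Psi_{[j]}$, with Lipschitz constants at most $j^C$ on $\s$, such that for $x\pm e\in\s$
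\[
2^ju_{\Psi_{[j]}}(x,e)\le1\quad\Longrightarrow\quad|\delta_e^2g(x)|\le j^C2^{-j\beta}.
\]
Fix $x_0\in\s$. The function $\sum_{j\ge j_0}j^{-C-2}(\Psi_{[j]}-\Psi_{[j]}(x_0))$ is convex and Lipschitz on $\s$. Extend it to a control function $\Phi_\infty$, and let $u=u_{\Phi_\infty}(x,e)$.

The implication above applies to every $j\ge j_0$ with $2^jj^{C+2}u\le1$. If $u>0$ is small, the largest such $j$ gives (\ref{Cbeta}). If $u=0$, let $j\to\infty$. For the remaining $u$, use the boundedness of $g$. \qed

\section{Derivation for Corollary \ref{cor}, Remark \ref{remk.nonoise} and Proposition \ref{prop.calc}}\label{apdx:rest}
\begin{proof}[Proof of Corollary \ref{cor}]
In view of the two theorems, it remains to exclude rates faster than $n^{-1/4}$. Take a segment in $\cO$ whose endpoints have different values of $g$, and divide it into $\lceil Cn^{1/4}\rceil$ equal parts. Across one part, $g$ changes by at least a constant times $n^{-1/4}$. For large $C$, Lemma \ref{lem.gauss} with $k=1$ shows that the two corresponding models with constant volatility are within $1/2$ in total variation. Le Cam's two-point bound finishes the proof.
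\end{proof}

\begin{proof}[Proof of Remark \ref{remk.nonoise}]
The observation scheme enters only through Lemmas \ref{lem.T} and \ref{lem.gauss}. Without noise, take $N=n$ and let $T_b$ be the rounded outer square of $\Pi(\sqrt n(X_{(b+1)/n}-X_{b/n}))$, with $X_0$ included among the observations. Lemma \ref{lem.T} holds with the same proof. In Lemma \ref{lem.gauss} there are at most $n|I|+2$ independent increments, so $\sum_i\lambda_i^2\le C|e|^2(1+n|I|)$. Thus $\sqrt n$ is replaced by $n$ throughout.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.calc}]
Condition $(\mathrm C_\beta)$ is local. Indeed, finitely many control functions can be added, and segments of length bounded below are controlled by $|x|^2$.

(a) For the lower bound take $\Phi=|x|^2$ on $\s$. The upper bound was noted in III.

(b) Write $g=g_1-g_2$ locally, with $g_1$ and $g_2$ convex, and take $\Phi=g_1+g_2$. If $|\delta_e^2g|\le C|e|^s$, then
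\[
|\delta_e^2g|\le(\delta_e^2\Phi)^\beta(C|e|^s)^{1-\beta}.
\]
For $\beta=s/(s+2)$ this is at most $Cu_\Phi^\beta$. A DC function is locally Lipschitz, so $s(g)\ge1$. If $g\notin\mathcal C^1$, then $s(g)=1$ by III, and (a) applies.

(c) Let $f$ satisfy $(\mathrm C_\beta)$ with control function $\phi$ near $\psi(x)$. For small $e$ and $v=\nabla\psi(x)e$, we have $\psi(x\pm e)=\psi(x)\pm v+O(|e|^2)$. Since $f$ is $2\beta$-H\"older and $\phi$ is Lipschitz,
\[
|\delta_e^2(f\circ\psi)(x)|\le|\delta_v^2f(\psi(x))|+C|e|^{4\beta},\qquad\delta_e^2\Phi(x)\ge\delta_v^2\phi(\psi(x))+|e|^2,
\]
where $\Phi=\phi\circ\psi+C|\cdot|^2$ with $C$ large. So $\Phi$ is locally convex and $f\circ\psi$ satisfies $(\mathrm C_\beta)$. For a submersion, apply the same argument to its local $\mathcal C^2$ right inverses.

(d) If $(\mathrm C_\beta)$ holds and $p>1/\beta$, then $|\delta_t^2f|^p\le Ct^2\delta_t^2\Phi$. Moreover $\int_\R\delta_t^2\Phi(y)\ds y\le2t^2\Lip\Phi$. So the integral condition holds for this $p$.

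Conversely, suppose that the integral condition holds for some $p\ge2$. Fix $J$ and $\gamma\in(1,3)$. Define $\Phi$ by $\Phi''=0$ outside $J$ and
\[
\Phi''(y)=\int_{t>0,\ y\pm t\in J}|\delta_t^2f(y)|^p\,t^{-\gamma-2}\ds t,\qquad y\in J .
\]
This function is integrable, so $\Phi$ is a control function. For $I=[x-e,x+e]\subset J$,
\[
\delta_e^2\Phi(x)=\int_I\operatorname{dist}(y,\partial I)\,\Phi''(y)\ds y\ge\iint_{t>0,\ y\pm t\in I}|\delta_t^2f(y)|^p\,t^{-\gamma-1}\ds y\ds t .
\]
By V and the bound $u_\Phi\le C|e|^3$, we get $|\delta_e^2f(x)|^p\le C|e|^{\gamma-3}u_\Phi\le Cu_\Phi^{\gamma/3}$. Letting $\gamma\uparrow3$ gives $\beta(f)\ge1/p$. The last assertion follows from H\"older's inequality and the description of $H^s$, $s<2$, by second differences.

(e) Some second difference of $f$ is nonzero, so scaling gives $s(f)\le s$. Hence $\beta(f)\le s/3$ by (a). For the converse, put $\varrho=|y|+|e|$ and $\Phi(y)=|y|^{1+\epsilon}$ on a bounded set, with $0<\epsilon<1$. Then
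\[
|\delta_e^2f(y)|\le C|e|^2\varrho^{s-2},\qquad u_\Phi(y,e)\ge\epsilon|e|^4\varrho^{\epsilon-1}.
\]
Since $|e|\le\varrho$, it follows that $|\delta_e^2f|\le Cu_\Phi^\beta$ on bounded sets whenever $\beta\le1/2$ and $(3+\epsilon)\beta\le s$.
\end{proof}

\end{document}
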